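# Joint Uplink Power Control and Beamforming under a Power Limit: Global Optimality by Averaging Beamformers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lan, Hande and Chiang proved that, for one base station and two users under an explicit power limit, joint power control and receive beamforming has a convex reformulation and its stationary points are globally optimal. The utilities are assumed increasing and concave in log-SIR. We give a short proof that uses no formula for the optimal beamformer, no matrix inversion lemma and no second derivative. We take the geometric mean of two power vectors and average the two beamformers. The same proof covers any number of users and cells, under a power limit that reduces to the original one for two users.**

**We also examine the convergence claims of that paper. An example shows that its price iteration without message exchange can fail to converge for all small step sizes. For alternate maximization over power, beamforming and bandwidth with exact block steps, we prove that every limit point is stationary. Under the power limit, and for utilities concave in log-rate, these limit points are globally optimal.**

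## I. Introduction

### A. Overview and Related Work

An uplink can raise its total utility by adjusting transmit powers, receive beamformers and bandwidths. With beamformers and bandwidths fixed, the problem is well understood. The feasible signal-to-interference ratios (SIRs) form a convex set on a logarithmic scale [3], [4], because the geometric mean of two power vectors achieves at least the geometric mean of their SIRs. A distributed algorithm for this case is given in [5].

Adaptive beamformers can destroy this convexity. Ulukus and Yates [6] combined power control with minimum-mean-square-error (MMSE) filtering for fixed SIR targets. For utility maximization, local convergence of a gradient method is shown in [7], and the authors of [8] note that it is not known which utilities admit a convex formulation.

The closest work is that of Lan, Hande and Chiang [1] (see also [2]). Their optimality theorem [1, Theorem 2] overcomes the non-convexity for two users under a power limit, and it is our main subject. Their proof derives the MMSE filter from a Lagrangian in load variables and applies the matrix inversion lemma twice to reach a closed-form SIR. The convexity of the resulting constraint is then left to the reader. We know of no simpler earlier proof.

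We instead extend the geometric-mean argument of the fixed-beamformer case. The new step is to rescale two beamformers to unit interference-plus-noise and average them. Two elementary inequalities show that the average is good enough, whatever the number of interferers.

### B. Summary of Results, Organization, and Notation

The model and the utility assumptions (A1) and (A2) are in Section II. The results are as follows.

- We prove [1, Theorem 2] at full strength, and for arbitrary networks satisfying the power limit (7) (Lemma 1 and Theorem 1 in Section III). Sections II and III contain the entire proof.
- The convergence claims [1, Theorems 1 and 4] cannot be proved as stated, because a price iteration that they cover can diverge (Appendix A). We prove a corrected statement, which concerns exact block steps and limit points (Theorem 2 in Section IV). Its proof is the standard two-block argument; see [9].
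- Under (7), and for utilities concave in log-rate, every stationary point of the three-resource problem is globally optimal (Corollary 1 in Section IV). This partly answers a question left open in [1].

We do not revisit the fixed-beamformer result [1, Theorem 3], and no result of [1] is used in our proofs.

Vectors are bold. Products, roots, logarithms and inequalities of power vectors are taken component-wise. Channels and beamformers may be all real or all complex. The conjugate transpose is $(\cdot)^H$, and $\|\cdot\|$ is the Euclidean norm.

## II. System Model and Problem Formulation

### A. System Model

There are $M$ single-antenna mobiles, each served by a base station (BS) with $K$ antennas. Let $\mathbf h_{ij}$ be the channel from mobile $j$ to the BS serving mobile $i$, with $\mathbf h_{ii}\neq\mathbf 0$. The mobiles interfering with link $i$ form a set $C_i$ that excludes $i$. The noise variance is $\sigma^2>0$.

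Scaling a beamformer does not change its SIR, and zero SIR is excluded by (A1) below. We therefore take the beamformer $\mathbf w_i$ in the affine set
$$\mathcal W_i=\{\mathbf w:\mathbf h_{ii}^H\mathbf w=1\}.$$
For a power vector $\mathbf p\succ0$, define
$$\mathbf S_i(\mathbf p)=\sum_{j\in C_i}p_j\mathbf h_{ij}\mathbf h_{ij}^H,\qquad q_i(\mathbf p,\mathbf w)=\sigma^2\|\mathbf w\|^2+\mathbf w^H\mathbf S_i(\mathbf p)\mathbf w.\tag{1}$$
If link $i$ receives bandwidth $b_i$ out of a total $B$ at its BS, its SIR and rate are
$$\gamma_i=\frac{p_i}{q_i(\mathbf p,\mathbf w_i)},\qquad \beta_i=b_i\log(1+B\gamma_i/b_i).\tag{2}$$

The quadratic form $q_i(\mathbf p,\cdot)$ is positive definite. It therefore has exactly one critical point $\mathbf w_i(\mathbf p)$ on $\mathcal W_i$, and this point is its minimizer there. It solves a nonsingular linear system whose coefficients are affine in $\mathbf p$, so it is smooth in $\mathbf p$. This is the MMSE filter, but Section III needs no formula for it. We write $q_i^\star(\mathbf p)$ for the minimum and $\mathbf W(\mathbf p)$ for the list of minimizers.

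### B. Optimization Problem Formulation

We make the assumptions of [1] on the utilities.

- **(A1)** $U_i$ is strictly increasing, twice differentiable and concave on $(0,\infty)$, and $U_i(\beta)\to-\infty$ as $\beta\to0$. In particular, $U_i'>0$.
- **(A2)** For each admissible $b_i$, the utility $U_i(\beta_i)$ is concave in $\log\gamma_i$.

In [1] the derivatives in $\gamma_i$ are also required to be bounded down to $\gamma_i=0$. That is incompatible with (A1) and fails for the $\alpha$-fair utilities used there, so we omit it.

**Problem OVERALL** is
$$\begin{aligned}\text{maximize}\quad&f(\mathbf p,\mathbf W,\mathbf b)=\textstyle\sum_iU_i(\beta_i)\\ \text{subject to}\quad&0\prec\mathbf p\preceq\mathbf p^m,\quad \mathbf w_i\in\mathcal W_i\ \text{ for all } i,\\ &\mathbf b\succ0,\quad\text{the } b_i \text{ sum to } B \text{ in each cell.}\end{aligned}\tag{3}$$
Fixing $\mathbf b$ gives **Problem B**, and fixing $\mathbf W$ gives **Problem C**. The formulation in [1] keeps the SIRs and rates as extra variables, which we have eliminated through (2).

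The feasible set is a product of convex sets. A feasible point is *stationary* if $f$ has no positive derivative there in any feasible direction, which is the Karush–Kuhn–Tucker condition.

## III. Joint Optimization over Beamforming and Power

We first show that two beamformers can be merged into one that serves the geometric mean of their power vectors.

*Lemma 1:* (**Averaging**) Let $\mathbf p^+,\mathbf p^-\succ0$ and $\mathbf p=\sqrt{\mathbf p^+\mathbf p^-}$. Suppose that
$$\|\mathbf S_i(\mathbf p)\mathbf r\|\le\sigma^2\|\mathbf r\|\quad\text{whenever }\mathbf h_{ii}^H\mathbf r=0.\tag{4}$$
Then for any $\mathbf w^+,\mathbf w^-\in\mathcal W_i$ there is a $\mathbf w\in\mathcal W_i$ with
$$q_i(\mathbf p,\mathbf w)\le\sqrt{q_i(\mathbf p^+,\mathbf w^+)\,q_i(\mathbf p^-,\mathbf w^-)}.$$

*Proof:* Write $\mathbf S=\mathbf S_i(\mathbf p)$ and $q^\pm=q_i(\mathbf p^\pm,\mathbf w^\pm)$. Define $\mathbf u$ and $\mathbf d$ by
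$$\mathbf u\pm\mathbf d=\mathbf w^\pm/\sqrt{q^\pm}.$$
Then $c=\mathbf h_{ii}^H\mathbf u$ is positive, $\tau=\mathbf h_{ii}^H\mathbf d/c$ is real, and $c(1\pm\tau)=1/\sqrt{q^\pm}$.

Average the two equations $q_i(\mathbf p^\pm,\mathbf u\pm\mathbf d)=1$. Apply the parallelogram law to the noise term, and apply $\frac12(p_j^+|x|^2+p_j^-|y|^2)\ge p_j\operatorname{Re}(\bar xy)$ to each interferer. This gives
$$\begin{aligned}1&\ge\sigma^2(\|\mathbf u\|^2+\|\mathbf d\|^2)+\operatorname{Re}\,(\mathbf u+\mathbf d)^H\mathbf S(\mathbf u-\mathbf d)\\&=q_i(\mathbf p,\mathbf u)+\sigma^2\|\mathbf d\|^2-\mathbf d^H\mathbf S\mathbf d.\end{aligned}\tag{5}$$
The vector $\mathbf d-\tau\mathbf u$ is orthogonal to $\mathbf h_{ii}$, so (4) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathbf d^H\mathbf S\mathbf d-\tau^2\mathbf u^H\mathbf S\mathbf u&=\operatorname{Re}\,(\mathbf d+\tau\mathbf u)^H\mathbf S(\mathbf d-\tau\mathbf u)\\&\le\sigma^2\|\mathbf d+\tau\mathbf u\|\,\|\mathbf d-\tau\mathbf u\|\\&\le\sigma^2(\|\mathbf d\|^2+\tau^2\|\mathbf u\|^2).\end{aligned}\tag{6}$$
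Combining (5) and (6) yields $(1-\tau^2)\,q_i(\mathbf p,\mathbf u)\le1$. Since $c^2(1-\tau^2)=1/\sqrt{q^+q^-}$, the beamformer $\mathbf w=\mathbf u/c$ has the required property. ■

Let $a_{ij}$ be the sine of the angle between $\mathbf h_{ii}$ and $\mathbf h_{ij}$:
$$a_{ij}=\sqrt{1-\frac{|\mathbf h_{ii}^H\mathbf h_{ij}|^2}{\|\mathbf h_{ii}\|^2\|\mathbf h_{ij}\|^2}},$$
with $a_{ij}=0$ if $\mathbf h_{ij}=\mathbf 0$.

*Theorem 1:* (**Optimality**) Assume (A1), (A2) and
$$\sum_{j\in C_i}a_{ij}\,p_j^m\|\mathbf h_{ij}\|^2\le\sigma^2\quad\text{for every link } i.\tag{7}$$
Then each $\log q_i^\star$ is convex in $\log\mathbf p$ for $0\prec\mathbf p\preceq\mathbf p^m$. With the best beamformers substituted, Problem B is a convex optimization in $\log\mathbf p$ and $\log\boldsymbol\gamma$. Every stationary point of Problem B is globally optimal.

For one BS and two mobiles with channels $\mathbf h_1,\mathbf h_2$, we have $a_{12}=a_{21}=a$, and (7) reads $p_j^m\le\sigma^2/(a\|\mathbf h_j\|^2)$ for $j=1,2$. This case is exactly [1, Theorem 2].

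*Proof:* If $\mathbf h_{ii}^H\mathbf r=0$, then $|\mathbf h_{ij}^H\mathbf r|\le a_{ij}\|\mathbf h_{ij}\|\|\mathbf r\|$. By the triangle inequality, (7) therefore implies (4) for all feasible $\mathbf p$.

Put $\mathbf y=\log\mathbf p$. Lemma 1, applied to $\mathbf w^\pm=\mathbf w_i(\mathbf p^\pm)$, shows that $\log q_i^\star(e^{\mathbf y})$ is midpoint convex. It is continuous, hence convex. The SIR constraints
$$\log\gamma_i\le y_i-\log q_i^\star(e^{\mathbf y})$$
are thus convex, and the objective is concave and increasing in $\log\boldsymbol\gamma$. In particular, $\Phi(\mathbf y)=f(e^{\mathbf y},\mathbf W(e^{\mathbf y}),\mathbf b)$ is concave for $\mathbf y\preceq\log\mathbf p^m$.

Now let $(e^{\bar{\mathbf y}},\bar{\mathbf W})$ be stationary. The objective depends on $\mathbf w_i$ only through $q_i$, with negative derivative. So $\bar{\mathbf w}_i$ is a critical point of $q_i$ on $\mathcal W_i$, which means $\bar{\mathbf W}=\mathbf W(e^{\bar{\mathbf y}})$. The differentiable function
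$$\Phi(\mathbf y)-f(e^{\mathbf y},\bar{\mathbf W},\mathbf b)$$
is nonnegative on $\mathbb R^M$ and vanishes at $\bar{\mathbf y}$, so its two terms have the same gradient there. Hence $\bar{\mathbf y}$ is stationary for the concave function $\Phi$ and maximizes it over $\mathbf y\preceq\log\mathbf p^m$. ■

## IV. Optimization over Three Physical Resources

Algorithm 4 of [1] alternates between Problems C and B, treating each by a price iteration. Its analysis presumes that these iterations converge and do not lower the utility. Appendix A shows that the first presumption can fail. We therefore specify the two steps by their outputs.

*Algorithm 1* (**Alternate Maximization**):

- Initialize: any feasible $\mathbf x_0=(\mathbf p_0,\mathbf W_0,\mathbf b_0)$.

1) With $\mathbf W_t$ fixed, replace $(\mathbf p_t,\mathbf b_t)$ by a maximizer of Problem C.
2) With the new bandwidths fixed, move to any feasible pair $(\mathbf p,\mathbf W(\mathbf p))$ of no lower utility. Call the result $\mathbf x_{t+1}$.

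Continue: $t:=t+1$.

Step 2 can always be performed by keeping the powers and updating the beamformers. Any stationary point of Problem B of no lower utility also qualifies.

*Theorem 2:* (**Convergence**) Under (A1), Algorithm 1 is well defined and its utility is nondecreasing and convergent. The iterates stay in a compact subset of the feasible set, and every limit point is a stationary point of Problem OVERALL.

*Proof:* Since $\|\mathbf w_i\|\ge1/\|\mathbf h_{ii}\|$, the bound $\gamma_i\le p_i/(\sigma^2\|\mathbf w_i\|^2)$ shows that all SIRs, rates and utilities are bounded above. It also shows that $\beta_i\to0$, and hence $f\to-\infty$, if $p_i\to0$, $b_i\to0$ or $\|\mathbf w_i\|\to\infty$. The superlevel sets of $f$ are therefore compact. So Step 1 has a solution, the iterates stay in a compact set, and $f(\mathbf x_t)$ increases to a finite limit $f_\infty$.

For $t\ge1$ and all feasible $\mathbf p,\mathbf W,\mathbf b$, the two steps give
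$$f(\mathbf p,\mathbf W_t,\mathbf b)\le f(\mathbf x_{t+1})\le f_\infty,\qquad f(\mathbf p_t,\mathbf W,\mathbf b_t)\le f(\mathbf x_t)\le f_\infty.$$
Pass to the limit along a subsequence converging to $\bar{\mathbf x}$, where $f(\bar{\mathbf x})=f_\infty$. Then $\bar{\mathbf x}$ maximizes $f$ in each of the two blocks $(\mathbf p,\mathbf b)$ and $\mathbf W$. The feasible set is the product of the two block constraints, so adding the two first-order conditions proves stationarity. ■

Theorem 2 does not assert that the limit point is unique. Under the power limit, however, all limit points are optimal.

*Corollary 1:* (**Optimality**) Assume (A1) and (7), and let each $U_i$ be concave in $\log\beta_i$, as the $\alpha$-fair utilities with $\alpha\ge1$ are. Then every stationary point of Problem OVERALL is globally optimal, and the utility in Algorithm 1 converges to the global maximum.

*Proof:* The function $\psi(t)=\log\log(1+e^t)$ is increasing and concave. Indeed, with $\theta=e^t$ we have $1/\psi'=(1+1/\theta)\log(1+\theta)$, whose derivative in $\theta$ is $(\theta-\log(1+\theta))/\theta^2\ge0$. With the best beamformers,
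$$\log\beta_i=\log b_i+\psi\big(\log B+\log p_i-\log q_i^\star(\mathbf p)-\log b_i\big).$$
By the convexity of $\log q_i^\star$, it follows that $f(\mathbf p,\mathbf W(\mathbf p),\mathbf b)$ is concave in $(\log\mathbf p,\log\mathbf b)$ for $0\prec\mathbf p\preceq\mathbf p^m$ and $\mathbf b\succ0$.

Let $\bar{\mathbf x}$ be stationary. As in the proof of Theorem 1, $\bar{\mathbf W}=\mathbf W(\bar{\mathbf p})$, and substituting $\mathbf W(\mathbf p)$ does not change the gradient in $(\mathbf p,\mathbf b)$ at this point. For every feasible $\mathbf x$, concavity then gives
$$f(\mathbf x)-f(\bar{\mathbf x})\le\sum_i\frac{\partial f}{\partial p_i}\,\bar p_i\log\frac{p_i}{\bar p_i}+\sum_i\frac{\partial f}{\partial b_i}\,\bar b_i\log\frac{b_i}{\bar b_i},$$
with derivatives taken at $\bar{\mathbf x}$. Each term of the first sum is nonpositive by stationarity. Since $\partial f/\partial b_i\ge0$ and $\log t\le t-1$, the second sum is at most $\sum_i(\partial f/\partial b_i)(b_i-\bar b_i)$, which is also nonpositive. The last assertion follows from Theorem 2. ■

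## V. Conclusion and Future Work

The two-user optimality theorem of [1] follows from averaging two suitably scaled beamformers. Since the argument never solves for the best beamformer, it applies to every network satisfying (7). We have not analyzed the message-exchanging version of the algorithm in [1], and we do not know whether the price iterations converge from every starting point when (7) holds.

## Appendix A: Failure of the Price Iteration

Instability of pricing in non-convex utility maximization is a known phenomenon [10]. We show that it occurs in the version of [1, Algorithm 2] without message exchange.

Each round of that algorithm first sets $\mathbf W=\mathbf W(\mathbf p)$. It then iterates loads $s_i$, with $\mathbf W$ and the prices $\nu_i$ fixed, until
$$s_i=\frac{\gamma_i}{q_i}\frac{\partial U_i}{\partial\gamma_i},\qquad \frac{s_i}{\gamma_i}=\nu_i+\sum_{j:\,i\in C_j}s_j|\mathbf w_j^H\mathbf h_{ji}|^2.$$
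By the chain rule, these equations say that $\partial f/\partial p_i=\nu_i$. Finally it replaces $\nu_i$ by $[\nu_i+\delta(p_i-p_i^m)]^+$. We assume that every load iteration converges, since otherwise the algorithm has already failed.

Take two cells with one mobile each, $C_1=\{2\}$, $C_2=\{1\}$, $K=2$, $B=\sigma=1$ and $p_1^m=p_2^m=4$. Let
$$\mathbf h_{11}=(\sqrt3/2,\,1/2)^T,\qquad\mathbf h_{12}=\mathbf h_{22}=(1,0)^T,\qquad\mathbf h_{21}=\mathbf 0,$$
$$U_1(\beta)=8\log(e^\beta-1),\qquad U_2(\beta)=3\log(e^\beta-1).$$
The bandwidths are forced to equal 1, so $f=8\log\gamma_1+3\log\gamma_2$. Assumptions (A1) and (A2) hold, while (7) does not.

*Proposition 1:* In this network, let $0<\delta\le1/2$. The power $p_2$ does not converge to a positive limit unless $(p_2,\nu_2)$ starts at $(4,3/20)$.

*Proof:* Let $(x_t,v_t)$ be the value of $(p_2,\nu_2)$ after $t$ rounds. When $p_2=x$, the best beamformer of link 1 is proportional to $(\sqrt3,1+x)^T$. Hence
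$$m(x):=\frac{\|\mathbf w_1\|^2}{|\mathbf w_1^H\mathbf h_{12}|^2}=1+\frac{(1+x)^2}{3},$$
and one round reads
$$\frac3{x_{t+1}}-\frac8{x_{t+1}+m(x_t)}=v_t,\qquad v_{t+1}=[v_t+\delta(x_{t+1}-4)]^+.\tag{8}$$
Multiplying the first equation by $x_{t+1}$ shows that it has exactly one positive solution.

Suppose that $x_t\to x>0$. The first equation gives
$$v_t\to\frac{3(x^2-3x+4)}{x(1+x)(4+x)}>0.$$
The second then forces $x=4$, so the limit is $(4,3/20)$. The map (8) is smooth near this fixed point, with Jacobian
$$\begin{pmatrix}\mu&-\kappa\\ \delta\mu&1-\delta\kappa\end{pmatrix},\qquad\mu=\frac{20}{19},\quad\kappa=\frac{400}{57}.$$
Its determinant is $\mu>1$, and its characteristic polynomial $\chi$ satisfies
$$\chi(1)=\delta\kappa>0,\qquad\chi(-1)=(234-400\delta)/57>0.$$
Both eigenvalues therefore have modulus greater than 1. The fixed point is repelling, so an orbit that converges to it must reach it in finitely many rounds.

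If $(x_{t+1},v_{t+1})=(4,3/20)$, the second equation in (8) gives $v_t=3/20$. The first then gives $x_t=4$, because $m$ is strictly increasing. Hence the orbit started at the fixed point. ■

This contradicts [1, Theorem 1], which allows arbitrary initialization. It also contradicts [1, Theorem 4], whose algorithm runs this iteration until it converges. The preceding fixed-beamformer step does not prevent the failure, since it hands over the pair $(4,3/20)$ only if the initial beamformer has $\|\mathbf w_1\|^2/|\mathbf w_1^H\mathbf h_{12}|^2=28/3$.
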